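# The max-flow min-cut property and oriented matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coordinate of a set $S\subseteq\{0,1\}^n$ is a *switch* if, whenever fixing some other coordinates forces the value of a remaining coordinate, it also forces the value of the switch. For cube-ideal sets with a switch, we determine what can prevent the max-flow min-cut property from passing from the cuboids of the two halves to the cuboid of the whole set. Up to repetition of the switch, the minimal obstructions are the connected oriented matroids on at least two elements, with the topes of the oriented matroid in one half and the topes of its dual in the other. As a consequence, every ideal minimally non-packing cuboid whose set has a switch comes from an oriented matroid, and every 2-connected series-parallel graph gives one. We also prove, for arbitrary $S$, that the cuboid of $S$ has the max-flow min-cut property if, and only if, $S$ is cube-ideal and its convex hull has the integer decomposition property.

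## 1 Introduction

The *cuboid* of a set $S\subseteq\{0,1\}^n$, denoted $\mathrm{cuboid}(S)$, is the clutter over ground set $\{1,\dots,2n\}$ whose members are

$$\{2i-1:x_i=1\}\cup\{2i:x_i=0\},\qquad x\in S.$$

A clutter $\mathcal C$ with nonnegative integral capacities $c$ on its elements gives two dual linear programs:

$$(P)\quad\min\{c^\top z: z(C)\ge1\ \ \forall C\in\mathcal C,\ z\ge\mathbf 0\}\qquad (D)\quad\max\Big\{\mathbf 1^\top y:\sum_{C\ni e}y_C\le c_e\ \ \forall e,\ y\ge\mathbf 0\Big\}.$$

The clutter is *ideal* if the optimum of (P) is always attained at an integral point. It has the *max-flow min-cut property* if the same is true of (D). It *packs* if the minimum size $\tau$ of a cover equals the maximum number of pairwise disjoint members, and it has the *packing property* if all its minors pack. It is *minimally non-packing* if it does not pack but all its proper minors do. The max-flow min-cut property implies the packing property, which implies idealness (see [10]). The Replication Conjecture [9] asserts that the first implication can be reversed. The stronger $\tau=2$ Conjecture [11] asserts that every ideal minimally non-packing clutter has $\tau=2$.

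Both conjectures can be studied through cuboids [2]. The set $S$ is *cube-ideal* if its cuboid is ideal. A *restriction* of $S$ is obtained by fixing the values of some coordinates and then dropping those coordinates. Two sets are *isomorphic* if they differ by relabeling coordinates and by *twisting* coordinates, that is, exchanging 0 and 1 in them. The set $S$ is *polar* if it contains two antipodal points or all its points agree on some coordinate. It is *strictly polar* if all its restrictions, including $S$, are polar. The $\tau=2$ Conjecture predicts that the cuboid of every cube-ideal strictly polar set has the max-flow min-cut property [2, 11].

Abdi and Cornuéjols [1] asked when the cuboid of a cube-ideal set has the max-flow min-cut property. They showed that it does if the set stays cube-ideal under the addition or removal of any one point. Two of the basic sets in their structure theorem are $A_k=\{\mathbf 0,\mathbf 1\}\subseteq\{0,1\}^k$ and

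$$C_8=\{0000,1000,1010,1011,1111,0111,0101,0100\}.$$

The same sets also produce well-known failures of the property. For $A,B\subseteq\{0,1\}^n$, let $A^c:=\{0,1\}^n-A$ and

$$[A,B]:=(A\times\{0\})\cup(B\times\{1\}).$$

Then $R_{k,1}:=[A_{k+1},A_{k+1}^c]$, $k\ge1$, and $R_5:=[C_8,C_8^c]$ have ideal minimally non-packing cuboids [2, 3]. Our starting point is that $A_k$ and $C_8$ are tope sets of oriented matroids, and that their complements are the tope sets of the duals. We show that this accounts for all the obstructions in the following setting.

A coordinate $t$ is a *switch* of $S$ if, in every restriction of $S$ that keeps coordinate $t$ and whose points agree on some coordinate, the points agree on $t$. The two restrictions obtained by fixing only $t$ are the *halves* of $S$. For instance, the last coordinate of $[A,B]$ is a switch if $B=A^c$ for an arbitrary $A$. It is also a switch if $A$ is up-monotone and $B$ is down-monotone.

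For a loopless oriented matroid $M$ on $E$, let $T(M)\subseteq\{0,1\}^E$ be its set of topes, written with $1,0$ in place of $+,-$. If $M$ comes from a 2-connected graph, then $T(M)$ is the set of acyclic orientations and $T(M^*)$ is the set of strongly connected orientations. Throughout the paper, a *connected* oriented matroid has a connected underlying matroid and at least two elements. For such an $M$ and an integer $r\ge1$, let

$$R(M,r):=\big(T(M)\times\{\mathbf 0\}\big)\cup\big(T(M^*)\times\{\mathbf 1\}\big)\subseteq\{0,1\}^E\times\{0,1\}^r,$$

and let $R(M):=R(M,1)=[T(M),T(M^*)]$. Our main result is the following:

**Theorem 1.1.** *Let $S$ be a cube-ideal set with a switch. Then the following statements are equivalent:*

*(i) $\mathrm{cuboid}(S)$ has the max-flow min-cut property,*

*(ii) the cuboids of both halves have the max-flow min-cut property, and $S$ is strictly polar,*

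*(iii) the cuboids of both halves have the max-flow min-cut property, and no restriction of $S$ is isomorphic to $R(M,r)$ for a connected oriented matroid $M$ and an integer $r\ge1$.*

In particular, a cube-ideal strictly polar set of least dimension whose cuboid lacks the max-flow min-cut property, if there is one, has no switch. For minimally non-packing cuboids we prove:

**Theorem 1.2.** *Let $S$ be a set with a switch. Then $\mathrm{cuboid}(S)$ is ideal and minimally non-packing if, and only if, $S\cong R(M)$ for a connected oriented matroid $M$ such that the cuboids of $T(M)$ and $T(M^*)$ have the packing property.*

This gives a large supply of examples. Graphs below are loopless and may have parallel edges. A bundle of at least two parallel edges counts as 2-connected.

**Theorem 1.3.** *Let $G$ be a 2-connected series-parallel graph, let $A$ be its set of acyclic orientations, and let $B$ be its set of strongly connected orientations. Then $\mathrm{cuboid}([A,B])$ is ideal and minimally non-packing.*

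Two parallel edges give Seymour's clutter $Q_6$ [17], and $k+1$ parallel edges give $\mathrm{cuboid}(R_{k,1})$. A path of $r$ edges with $t$ parallel edges joining its ends gives the clutter $Q_{r,t}$ of Cornuéjols, Guenin and Margot [11].

When the halves are complementary, idealness leaves very few oriented matroids. The *reflective product* of $S_1$ and $S_2$ is $(S_1\times S_2)\cup(S_1^c\times S_2^c)$ [2].

**Theorem 1.4.** *The following statements hold:*

*(i) Suppose the cuboids of $A$ and $A^c$ have the max-flow min-cut property. Then $\mathrm{cuboid}([A,A^c])$ has it if, and only if, no restriction of $[A,A^c]$ is isomorphic to $R_5$ or to some $R_{k,1}$.*

*(ii) Suppose $S_1,S_1^c,S_2,S_2^c$ are nonempty. If the reflective product of $S_1$ and $S_2$ has an ideal minimally non-packing cuboid, then it is isomorphic to $R_5$ or to some $R_{k,1}$.*

The next subsection describes the two results on which the proofs rest.

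### 1.1 Integer decomposition and orthogonal pairs

The first ingredient expresses the max-flow min-cut property of a cuboid in terms of its set, which was asked for in [1, footnote 1]. It does not need a switch. We say that $\mathrm{conv}(S)$ has the *integer decomposition property* if, for each integer $k\ge1$, every integral point of $k\cdot\mathrm{conv}(S)$ is a sum of $k$ points of $S$.

**Theorem 1.5.** *For any $S\subseteq\{0,1\}^n$, $\mathrm{cuboid}(S)$ has the max-flow min-cut property if, and only if, $S$ is cube-ideal and $\mathrm{conv}(S)$ has the integer decomposition property.*

The second ingredient characterizes connected oriented matroids, and it does not need idealness. A *pattern* on a finite set $E$ is a function $\sigma$ from a subset $\mathrm{supp}(\sigma)\subseteq E$ to $\{0,1\}$. Points are the patterns with support $E$, and $\emptyset$ is the pattern with empty support. We write $\sigma\subseteq\rho$ if $\rho$ extends $\sigma$, and $\bar\sigma$ for the pattern obtained from $\sigma$ by exchanging 0 and 1. Two patterns *agree* or *disagree* only at coordinates in both supports.

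For $A\subseteq\{0,1\}^E$, let $A_\sigma$ be the restriction of $A$ given by $\sigma$. The pattern $\sigma$ *meets* $A$ if $A_\sigma\ne\emptyset$. A *gap* of $A$ is a minimal pattern that does not meet $A$. A pair $(A,B)$ of subsets of $\{0,1\}^E$ is

- *orthogonal* if a gap of $A$ and a gap of $B$ that agree somewhere always disagree somewhere,
- *blocked* if $A,B$ are nonempty and there is no $x\in A$ with $\bar x\in B$,
- *minimally blocked* if it is blocked, and $(A_\sigma,B_\sigma)$ is not blocked for any $\sigma\neq\emptyset$.

A coordinate is a *copy* if it has one value throughout $A$ and the other value throughout $B$. In $[A,B]$, such a coordinate repeats the last one, up to twisting.

**Theorem 1.6.** *A pair $(A,B)$ is orthogonal, minimally blocked and without copies if, and only if, $(A,B)=(T(M),T(M^*))$ for a connected oriented matroid $M$.*

The hypotheses include no symmetry and no elimination axiom. Both are forced by minimality.

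We prove Theorem 1.5 in §2. In §3 we show that, for cube-ideal sets, a switch is the same thing as an orthogonal pair of halves. In §4 we prove a criterion for a set to be a tope set, from which Theorem 1.6 is derived in §5. Theorem 1.1 is proved in §6, and Theorems 1.2–1.4 in §7.

### 1.2 Related notions and work

The obstructions to the max-flow min-cut property are known among ideal binary clutters [17] and among clutters of subspaces over finite fields [6]. For resistant sets, the property is equivalent to strict polarity [3]. Ideal minimally non-packing clutters were constructed in [11, 4, 2, 5], and [2] studies those that arise from reflective products. We make no claim about ideal minimally non-packing cuboids of sets without a switch, and we do not settle the Replication or $\tau=2$ Conjecture. We also do not classify the oriented matroids that satisfy the packing hypothesis of Theorem 1.2.

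The closest predecessor of Theorem 1.6 is Lawrence's characterization of uniform oriented matroids through lopsided sets [15], which corresponds to the case $B=A^c$. Da Silva [12] characterized tope sets by a condition on their antipodally symmetric restrictions; see Knauer and Marc [14] for a graph-theoretic version. Theorem 4.3 weakens the hypothesis of her theorem, and we need this weakening. For patterns on a single coordinate, the "if" part of Theorem 1.6 is the known existence of bipolar orientations and bounded regions (see [13, 8]). Theorem 1.5 is a relative of the theorem of Baum and Trotter [7] linking integer rounding to integer decomposition for polyhedra of blocking type.

## 2 The max-flow min-cut property and integer decomposition

We use the basic theory of clutters as in [10]. Idealness, the packing property and the max-flow min-cut property are closed under minors. By convention, the clutters $\{\}$ and $\{\emptyset\}$ have all three.

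A *projection* of a set is obtained by dropping coordinates. The cuboid of a restriction or projection of $S$ is a minor of $\mathrm{cuboid}(S)$. As each pair $\{2i-1,2i\}$ is a cover, $\mathrm{cuboid}(S)$ packs exactly when $S$ is polar.

For a point $z$, the *induced clutter* $\mathrm{ind}(S,z)$ consists of the minimal sets of the form $\{i:x_i\ne z_i\}$, $x\in S$. The induced clutters are the minors of $\mathrm{cuboid}(S)$ obtained by contracting one element from every pair.

**Theorem 2.1** ([2])**.** *The following statements are equivalent:*

*(i) $S$ is cube-ideal,*

*(ii) every induced clutter of $S$ is ideal,*

*(iii) $\mathrm{conv}(S)$ is defined by $\mathbf 0\le x\le\mathbf 1$ and inequalities $\sum_{i\in I}x_i+\sum_{j\in J}(1-x_j)\ge1$ with $I\cap J=\emptyset$.*

We call these last inequalities *clauses*.

**Lemma 2.2.** *Let $S$ be cube-ideal, let $k\ge1$ be an integer, and let $z\in k\cdot\mathrm{conv}(S)$. Then $k\cdot\mathrm{conv}(S)$ contains an integral point $w$ with $\lfloor z\rfloor\le w\le\lceil z\rceil$.*

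*Proof.* Write $z/k$ as a convex combination of points of $S$, and let $x$ be a point with positive coefficient. Call $i$ *central* if $\lfloor z_i\rfloor<k/2<\lceil z_i\rceil$. To obtain $w$, round a central coordinate up if $x_i=1$ and down if $x_i=0$. Round every other fractional coordinate towards $k/2$.

This rule commutes with twisting. So it suffices to take a valid clause $\sum_{i\in I}x_i\ge1$ and prove that $w(I)\ge k$. Let $D$ be the set of $i\in I$ with $w_i<z_i$. If $|D|\le1$, then $w(I)>z(I)-1\ge k-1$ and we are done.

Assume that $|D|\ge2$. Each $i\in D$ has $w_i\ge(k-1)/2$, and $w_i\ge k/2$ unless $i$ is central. As $w(I)$ is an integer, we may assume that all of $D$ is central, so that $x$ vanishes on $D$. Since $x$ satisfies the clause, $x_j=1$ for some $j\in I-D$. Then $w_j\ge z_j>0$, and hence $w(I)\ge(k-1)+1$. $\square$

*Proof of Theorem 1.5.* $(\Rightarrow)$ The set $S$ is cube-ideal. Let $w\in k\cdot\mathrm{conv}(S)$ be integral, and put $c_{2i-1}:=w_i$ and $c_{2i}:=k-w_i$. Then (D) has a solution of value $k$, and so it has an integral one. The corresponding $k$ points of $S$ have a sum that is both at most $w$ and at least $w$.

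$(\Leftarrow)$ Take capacities $c$. By idealness, the optimal value $k$ of (D) is an integer, and we may assume that $k\ge1$. An optimal solution gives $z\in k\cdot\mathrm{conv}(S)$ with $k-c_{2i}\le z_i\le c_{2i-1}$ for all $i$. By Lemma 2.2, we may take $z$ integral. Writing $z$ as a sum of $k$ points of $S$ gives an integral optimal solution. $\square$

## 3 Switches and orthogonal pairs

The *composition* $\mu\circ\sigma$ is the pattern that equals $\mu$ on $\mathrm{supp}(\mu)$ and equals $\sigma$ on the rest of $\mathrm{supp}(\sigma)$. A pattern $\mu$ is *absorbing* for a set $T$ if $\mu\circ x\in T$ for all $x\in T$. The set $T$ is *symmetric* if $\bar x\in T$ for all $x\in T$.

We write $T^f$ for the projection that drops coordinate $f$, and $\mu-F$ for the pattern $\mu$ with the coordinates in $F$ removed from its support. The following facts are immediate from the definitions.

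**Remark 3.1.** *Let $\mu$ be absorbing for $T$. Then:*

*(i) $\mu-f$ is absorbing for $T^f$,*

*(ii) if $\mu$ and $\sigma$ disagree nowhere, then $\mu-\mathrm{supp}(\sigma)$ is absorbing for $T_\sigma$,*

*(iii) $T_\mu$ equals the projection of $T$ that drops $\mathrm{supp}(\mu)$,*

*(iv) if $\lambda$ is absorbing then so is $\mu\circ\lambda$, and if $T$ is symmetric then $\bar\mu$ is absorbing.*

**Lemma 3.2.** *Let $(A,B)$ be an orthogonal pair. Then:*

*(i) every gap of $B$ is absorbing for $A$, and every gap of $A$ is absorbing for $B$,*

*(ii) $(A_\sigma,B_\sigma)$ is orthogonal for every pattern $\sigma$,*

*(iii) the last coordinate of $[A,B]$ is a switch. In particular, if $(A,B)$ is blocked, then $[A,B]$ is not polar.*

*Proof.* **(i)** Let $\delta$ be a gap of $B$ and let $x\in A$. Suppose $\delta\circ x$ contains a gap $\gamma$ of $A$. Then $\gamma$ and $\delta$ disagree nowhere. They agree somewhere because $\gamma\not\subseteq x$, a contradiction. The other statement is proved in the same way.

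**(ii)** Each gap of $A_\sigma$ has the form $\gamma-\mathrm{supp}(\sigma)$, where $\gamma$ is a gap of $A$ that disagrees with $\sigma$ nowhere. The same holds for $B$. Two such gaps of $A$ and $B$ can disagree only outside $\mathrm{supp}(\sigma)$, so (ii) follows.

**(iii)** Suppose $A_\sigma,B_\sigma$ are nonempty and all their points have $x_e=a$. Then $(e\mapsto1-a)$ is a gap of both, contrary to (ii). $\square$

The minimal covers of $\mathrm{ind}(A,z)$ are the supports of the gaps of $A$ contained in $z$. In any clutter, an element lies in a member exactly when it lies in a minimal cover. Therefore:

**Remark 3.3.** *A pair $(A,B)$ is orthogonal if, and only if, for every point $z$, every member of $\mathrm{ind}(A,z)$ is disjoint from every member of $\mathrm{ind}(B,z)$.*

**Lemma 3.4.** *Let $(A,B)$ be an orthogonal pair. If $A,B$ are cube-ideal, then so is $[A,B]$. If the cuboids of $A,B$ have the packing property, then so does every induced clutter of $[A,B]$.*

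*Proof.* Let $t$ be the last coordinate. By symmetry it is enough to consider the induced clutter at a point $(z,0)$ with $z\notin A$. It equals

$$\mathrm{ind}(A,z)\ \cup\ \{N\cup\{t\}:N\in\mathrm{ind}(B,z)\}.$$

By Remark 3.3, the two parts use disjoint sets of elements. Adding $t$ to all members of a clutter truncates the fractional and integral optima of (P) and (D) at $c_t$. These optima add up under a union over disjoint ground sets. So both operations preserve idealness. They also preserve the packing property, which is the equality of the integral optima for capacities in $\{0,1,\infty\}$. Now apply Theorem 2.1. $\square$

**Lemma 3.5.** *If $[A,B]$ is cube-ideal and its last coordinate is a switch, then $(A,B)$ is orthogonal.*

*Proof.* Suppose not. By Remark 3.3, after twisting, a member $N_0$ of $\mathcal A:=\mathrm{ind}(A,\mathbf 0)$ intersects a member $N_0'$ of $\mathcal B:=\mathrm{ind}(B,\mathbf 0)$. Choose them with $U:=N_0\cup N_0'$ minimal.

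Let $N\in\mathcal A$ and $N'\in\mathcal B$ be contained in $U$. Either $N=N_0$ or $N\not\subseteq N_0$, so $N$ intersects $N_0'$. By minimality, $N\cup N_0'=U$. Repeating this argument with the pair $N,N_0'$ gives

$$N\cap N'\ne\emptyset\quad\text{and}\quad N\cup N'=U.\tag{1}$$

Let $A',B'$ be obtained from $A,B$ by fixing the coordinates outside $U$ to 0. Both are nonempty. Because of the switch, the points of the cube-ideal set $[A',B']$ agree on no coordinate. Hence every valid clause has at least two terms, and $\frac12\mathbf 1\in\mathrm{conv}([A',B'])$. Thus $a+b=\mathbf 1$ for some $a\in\mathrm{conv}(A')$ and $b\in\mathrm{conv}(B')$.

By the second part of (1), each coordinate equals 1 throughout $A'$ or throughout $B'$. So $a,b$ are integral, which means that they are points of $A',B'$ with disjoint supports. This contradicts the first part of (1). $\square$

## 4 A criterion for tope sets

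We view patterns as sign vectors, reading 1 as $+$, reading 0 as $-$, and reading an unassigned coordinate as zero. A family of patterns is the set of *covectors* of an oriented matroid if it contains $\emptyset$, is closed under $\mu\mapsto\bar\mu$ and under composition, and satisfies the following elimination axiom:

> If covectors $\mu,\lambda$ disagree at $e$, then some covector leaves $e$ unassigned and coincides with $\mu\circ\lambda$, unassigned coordinates included, outside the set where $\mu$ and $\lambda$ disagree.

For any oriented matroid $M$, let $T(M)$ be the set of covectors of full support. It is nonempty exactly when $M$ is loopless. The *cocircuits* are the minimal nonempty covectors, and the *circuits* are the cocircuits of $M^*$. We use the following standard facts.

**Theorem 4.1** (see [8, Chapters 3 and 4])**.** *Let $M$ be an oriented matroid on $E$.*

*(i) A point belongs to $T(M)$ exactly when it contains no circuit. A circuit and a cocircuit that agree somewhere also disagree somewhere.*

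*(ii) If $M$ is loopless, then the projection of $T(M)$ onto $F\subseteq E$ is $T(M|F)$. In particular, the gaps of $T(M)$ are the circuits.*

*(iii) (Mandel) If $M$ is loopless, then its covectors are the absorbing patterns of $T(M)$. In particular, $T(M)$ determines $M$.*

A pattern $\sigma$ is *balanced* for $T$ if $T_\sigma$ is nonempty and symmetric. It is *$e$-good* if it is balanced and every absorbing pattern of $T$ contained in $\sigma$ has its support inside $\{e\}$. The next lemma is the main step towards Theorem 1.6.

**Lemma 4.2.** *Let $T\subseteq\{0,1\}^E$ be nonempty and let $e\in E$. If $T^e$ is symmetric, then $T$ has an $e$-good pattern.*

*Proof.* We use induction on $|E|$. If $T$ is symmetric, then $\emptyset$ is $e$-good. If $T_{(e\mapsto a)}=T^e$ for some $a$, then $(e\mapsto a)$ is $e$-good. This covers $|E|=1$. From now on,

$$T\text{ is not symmetric, and }T_{(e\mapsto a)}\ne T^e\text{ for }a=0,1.\tag{2}$$

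**Claim 1.** *We may assume that $T^f$ is not symmetric for some $f\in E-\{e\}$.*

*Proof of Claim.* Suppose $T^f$ is symmetric for every $f\in E$. By (2), there is a point $z\notin T$ with $\bar z\in T$. By the symmetry of the projections, every neighbor of $z$ lies in $T$. Hence no nonempty pattern $\mu\subseteq z$ is absorbing, since composing $\mu$ with a suitable neighbor of $z$ gives $z$.

By (2), $z$ is not the only point outside $T$. Let $z'$ be another one, as close to $z$ as possible, and let $\sigma$ be the pattern on which $z,z'$ agree. Then $T_\sigma$ is a hypercube of dimension at least two with two antipodal points removed. So $\sigma$ is balanced, and as $\sigma\subseteq z$, it is $e$-good. $\Diamond$

Fix such an $f$, and let $W$ be the projection of $T$ that drops $e$ and $f$. Then $W$ is symmetric. Call a pattern $\mu$ *short* if it is absorbing for $T$ and $f\in\mathrm{supp}(\mu)\subseteq\{e,f\}$.

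**Claim 2.** *We may assume that there is no short pattern.*

*Proof of Claim.* Let $\mu$ be short, say with $\mu(f)=1$. Then $(f\mapsto1)$ is absorbing for the symmetric set $T^e$, so $T^e=W\times\{0,1\}$.

Suppose first that no short pattern has value 0 at $f$. The projection of $T_{(f\mapsto0)}$ that drops $e$ is $W$. By induction, $T_{(f\mapsto0)}$ has an $e$-good pattern $\rho$. Then $\rho\cup(f\mapsto0)$ is balanced for $T$. By Remark 3.1 (ii), an absorbing pattern contained in it has support inside $\{e,f\}$, and it cannot be short. So $\rho\cup(f\mapsto0)$ is $e$-good.

Suppose next that some short $\lambda$ has $\lambda(f)=0$. If $e$ is in the support of $\mu$ or $\lambda$, then $\mu\circ\lambda$ and $\lambda\circ\mu$ are absorbing with support $\{e,f\}$, so both restrict $T$ to $W$. They disagree at $f$. If they agree at $e$, then (2) fails. If they disagree at $e$, then $T^f=W\times\{0,1\}$ is symmetric, which is also false. Hence $\mu,\lambda$ both have support $\{f\}$, and $T=T^f\times\{0,1\}$. By induction $T^f$ has an $e$-good pattern, and this pattern is $e$-good for $T$. $\Diamond$

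By induction, $T^f$ has an $e$-good pattern $\rho$. It is nonempty because $T^f$ is not symmetric. So $T_\rho$ has fewer coordinates than $T$, and its projection $(T_\rho)^f=(T^f)_\rho$ is nonempty and symmetric. By induction again, $T_\rho$ has an $f$-good pattern $\pi$.

The pattern $\rho\cup\pi$ is balanced for $T$. Let $\mu\subseteq\rho\cup\pi$ be absorbing for $T$. By Remark 3.1 (ii) and the choice of $\pi$, we have $\mu-f\subseteq\rho$. By Remark 3.1 (i) and the choice of $\rho$, we have $\mathrm{supp}(\mu)\subseteq\{e,f\}$. By Claim 2, $\mathrm{supp}(\mu)\subseteq\{e\}$. So $\rho\cup\pi$ is $e$-good. $\square$

The equivalence of (i) and (ii) below is due to da Silva [12]. Our proof does not assume it.

**Theorem 4.3.** *Let $A\subseteq\{0,1\}^E$ be nonempty and symmetric. Then the following statements are equivalent:*

*(i) $A=T(M)$ for an oriented matroid $M$,*

*(ii) every balanced pattern of $A$ is absorbing,*

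*(iii) every nonempty balanced pattern of $A$ contains a nonempty absorbing pattern.*

*Proof.* **(i) $\Rightarrow$ (ii):** Let $\sigma$ be balanced, and let $\mu\supseteq\sigma$ be a covector of minimal support. Put $\lambda:=\sigma\circ\bar\mu$. For $x\in A$, the point $\lambda\circ x$ is obtained from $\mu\circ\bar x\in A$ by flipping all coordinates outside $\mathrm{supp}(\sigma)$, so it belongs to $A$. Thus $\lambda$ is a covector by Theorem 4.1 (iii). If $\mu\ne\sigma$, elimination between $\mu$ and $\lambda$ contradicts the choice of $\mu$. So $\sigma=\mu$ is absorbing.

**(ii) $\Rightarrow$ (iii)** is trivial.

**(iii) $\Rightarrow$ (i):** The following claims are proved for all nonempty symmetric sets satisfying (iii).

**Claim 1.** *Every projection $A^e$ satisfies (iii).*

*Proof of Claim.* If a pattern with support $\{e\}$ is absorbing, then $A=A^e\times\{0,1\}$ by symmetry, and the claim is clear. Assume otherwise, and let $\rho\ne\emptyset$ be balanced for $A^e$. By Lemma 4.2, $A_\rho$ has an $e$-good pattern $\pi$. Then $\rho\cup\pi$ is balanced for $A$, so it contains a nonempty absorbing pattern $\mu$. By Remark 3.1 (ii), $\mu-e\subseteq\rho$. The pattern $\mu-e$ is nonempty by our assumption, and it is absorbing for $A^e$. $\Diamond$

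**Claim 2.** *Every balanced pattern of $A$ is absorbing.*

*Proof of Claim.* We use induction on $|E|$. Let $\sigma\ne\emptyset$ be balanced, and let $\mu\subseteq\sigma$ be nonempty and absorbing. The set $A_\mu$ is a projection of $A$, so it is symmetric and satisfies (iii). By induction, its balanced pattern $\sigma-\mathrm{supp}(\mu)$ is absorbing for it. Hence $\sigma\circ x=\sigma\circ(\mu\circ x)\in A$ for all $x\in A$. $\Diamond$

**Claim 3.** *The absorbing patterns of $A$ satisfy the elimination axiom.*

*Proof of Claim.* Let $\mu,\lambda$ be absorbing, let $F$ be the set where they disagree, and let $e\in F$. After replacing them by $\mu\circ\lambda$ and $\lambda\circ\mu$, we may assume that they have the same support $U$. Put $\rho:=\mu-F$. We need an absorbing pattern that contains $\rho$ and has support inside $U-\{e\}$. We use induction on $|F|$.

If $F=\{e\}$, then $A_\mu$ and $A_\lambda$ are the same projection of $A$. So $A_\rho=A_\mu\times\{0,1\}$ is symmetric, and $\rho$ is absorbing by Claim 2.

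Otherwise pick $f\in F-\{e\}$. By Claim 1 and induction, $A^f$ has an absorbing pattern $\sigma\supseteq\rho$ with support inside $U-\{e,f\}$. The set $(A_\sigma)^f$ is a projection of $A$, so it is symmetric. By Lemma 4.2, $A_\sigma$ has an $f$-good pattern $\pi$. By Claim 2, $\sigma\cup\pi$ is absorbing for $A$. Then $\pi$ is itself absorbing for $A_\sigma$, which forces $\mathrm{supp}(\pi)\subseteq\{f\}$. So $\sigma\cup\pi$ is as required. $\Diamond$

By Claim 3 and Remark 3.1 (iv), the absorbing patterns are the covectors of an oriented matroid. Those of full support are the points of $A$. $\square$

## 5 Proof of Theorem 1.6

Dropping a copy from a pair of nonempty sets preserves each of the properties of being orthogonal, blocked, and minimally blocked. A pair with no coordinates is never blocked.

Observe also that if $M$ has at least one element, then $T(M)$ and $T(M^*)$ are disjoint, because every point of $T(M)$ contains a cocircuit. Both sets are symmetric. So $(T(M),T(M^*))$ is blocked whenever both sets are nonempty.

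*Proof of Theorem 1.6.* $(\Rightarrow)$ By minimality, we have the following:

> $(\star)$ If a nonempty pattern $\sigma$ contains no gap of $A$ and no gap of $B$, then there are $x\in A$ and $y\in B$ that both contain $\sigma$ and differ in every other coordinate.

**Claim 1.** *If $\gamma$ is a gap of $A$ or of $B$, then $\bar\gamma$ contains a gap of $A$ or of $B$.*

*Proof of Claim.* Say $\gamma$ is a gap of $B$. It is nonempty, and it is absorbing for $A$ by Lemma 3.2. If the claim fails, apply $(\star)$ to $\bar\gamma$. Then $\bar y=\gamma\circ x\in A$, although $(A,B)$ is blocked. $\Diamond$

**Claim 2.** *$A$ and $B$ are symmetric and disjoint.*

*Proof of Claim.* Let $\delta$ be a gap of $B$. By Claim 1, applied twice, there are patterns $\gamma\subseteq\bar\delta$ and $\gamma'\subseteq\bar\gamma\subseteq\delta$, each a gap of $A$ or of $B$. As $\delta$ is absorbing for $A$, it meets $A$. So $\gamma'$ is a gap of $B$. Hence $\gamma'=\delta$ and $\gamma=\bar\delta$.

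Suppose $\bar\delta$ is a gap of $A$, and pick $e\in\mathrm{supp}(\delta)$. Since $e$ is not a copy, some pattern with support $\{e\}$ meets both $A$ and $B$. Apply $(\star)$ to it. Then $\delta\circ x\in A$ and $\bar\delta\circ y\in B$ are antipodal, a contradiction.

Thus $\bar\delta$ is a gap of $B$, which shows that $B$ is symmetric. The same holds for $A$. Since the pair is blocked, $A\cap B=\emptyset$. $\Diamond$

**Claim 3.** *Every nonempty balanced pattern $\sigma$ of $A$ contains a gap of $B$.*

*Proof of Claim.* Otherwise $(\star)$ applies to $\sigma$. As $A_\sigma$ is symmetric, $y\in A\cap B$, contrary to Claim 2. $\Diamond$

The gaps of $B$ are nonempty and absorbing for $A$. So Claim 3 and Theorem 4.3 give $A=T(M)$ for an oriented matroid $M$, and the gaps of $B$ are covectors of $M$. Every nonempty covector is balanced by Remark 3.1 (iii), so it contains a gap of $B$. It follows that the gaps of $B$ are exactly the cocircuits. By Theorem 4.1 (i), $B=T(M^*)$.

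Claim 2 implies that $|E|\ge2$. Suppose $M=M_1\oplus M_2$ with both summands nonempty. Then $A=T(M_1)\times T(M_2)$ and $B=T(M_1^*)\times T(M_2^*)$. Fixing one coordinate of $M_1$ leaves both sets nonempty. The resulting pair is blocked because $(T(M_2),T(M_2^*))$ is, and this contradicts minimality. So $M$ is connected.

$(\Leftarrow)$ A connected $M$ has no loops and no coloops. So $A=T(M)$ and $B=T(M^*)$ are nonempty and symmetric, and the pair is blocked and has no copies. It is orthogonal by Theorem 4.1.

Suppose $(A_\sigma,B_\sigma)$ is blocked for some $\sigma\ne\emptyset$, and choose $\sigma$ maximal. This pair is orthogonal and minimally blocked. Let $F$ be the set of its coordinates that are not copies, so that $\emptyset\ne F\ne E$. Extend $\sigma$ to patterns $\alpha$ and $\beta$ with support $E-F$, by giving the copies their values in $A_\sigma$ and $B_\sigma$, respectively. By the implication already proved,

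$$A_\alpha=T(N)\quad\text{and}\quad B_\beta=T(N^*)$$

for an oriented matroid $N$ on $F$.

Thus $\alpha$ is balanced for $A$, and it is absorbing by Theorem 4.3. Therefore $T(N)=T(M|F)$, and so $N=M|F$. Similarly $N^*=M^*|F$. It follows that

$$\mathrm{rank}_M(F)+\mathrm{rank}_{M^*}(F)=|F|,$$

or equivalently $\mathrm{rank}_M(F)+\mathrm{rank}_M(E-F)=\mathrm{rank}_M(E)$. This contradicts the connectivity of $M$. $\square$

## 6 Packing in orthogonal pairs and proof of Theorem 1.1

A blocked restriction prevents the packing of two members. We now show that larger packings meet no further obstruction.

**Proposition 6.1.** *Let $(A,B)$ be an orthogonal pair on $E$ such that the cuboids of $A$ and $B$ have the max-flow min-cut property. Suppose that $(A_\sigma,B_\sigma)$ is not blocked for any $\sigma$, including $\sigma=\emptyset$. Then $\mathrm{cuboid}([A,B])$ has the max-flow min-cut property.*

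*Proof.* By Lemma 3.4, $[A,B]$ is cube-ideal. By Theorem 1.5, it remains to prove the integer decomposition property. So take integers $p,q\ge0$ and an integral vector

$$w=u+v,\qquad u\in p\cdot\mathrm{conv}(A),\quad v\in q\cdot\mathrm{conv}(B).$$

We must write $w$ as a sum of $p$ points of $A$ and $q$ points of $B$. If $p=0$ or $q=0$, the corresponding term is absent and Theorem 1.5 applies to the other half. By symmetry, assume that $1\le p\le q$.

For $s\in\{0,1,2\}^E$, let $\pi(s)$ be the pattern that assigns $s(e)/2$ to each $e$ with $s(e)\ne1$. Since no restriction is blocked,

$$\text{if }\pi(s)\text{ meets both }A\text{ and }B,\text{ then }s=x+y\text{ for some }x\in A,\ y\in B.\tag{3}$$

A *plan* is a decomposition

$$w=s_1+\cdots+s_p+y_{p+1}+\cdots+y_q$$

in which each $y_j$ belongs to $B$, each $s_i$ belongs to $\{0,1,2\}^E$, and each $\pi(s_i)$ meets $B$. By (3), it suffices to find a plan in which each $\pi(s_i)$ also meets $A$.

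**Claim 1.** *There is a plan.*

*Proof of Claim.* We have $w-p\mathbf 1\le v\le w$. By Lemma 2.2 and Theorem 1.5, there are $y_1,\dots,y_q\in B$ whose sum satisfies the same bounds. Write $w-\sum_jy_j=d_1+\cdots+d_p$ with $d_i\in\{0,1\}^E$, and put $s_i:=d_i+y_i$. Then $\pi(s_i)\subseteq y_i$, so $\pi(s_i)$ meets $B$. $\Diamond$

Choose a plan in which $s_1,\dots,s_p$ have as many entries equal to 1 as possible. Changing an entry of $s_i$ to 1 only shrinks $\pi(s_i)$. So no coordinate has both a 0 and a 2 among the $s_i$, as we could replace both by 1.

Twisting coordinate $e$ replaces $s_i(e)$ by $2-s_i(e)$ and $w(e)$ by $p+q-w(e)$. After twisting, we may therefore assume that every $s_i$ is a $0,1$ vector. Let $L$ be the set of coordinates at which some $s_i$ vanishes. Let $Z$ be the union of the supports of those gaps of $A$ that take only the value 0 and have support inside $L$. Let $\zeta$ be the all-zeros pattern with support $Z$. It is a composition of gaps of $A$, so it is absorbing for $B$ by Lemma 3.2.

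**Claim 2.** *For each $e\in Z$, we have $w(e)=\sum_{i=1}^ps_i(e)\le p$.*

*Proof of Claim.* Otherwise some $y_j$ with $j>p$ does not vanish on $Z$. Replace it by $\zeta\circ y_j\in B$. Each coordinate lowered in this way belongs to $L$, so we can compensate by changing an entry of some $s_i$ from 0 to 1. This contradicts the choice of the plan. $\Diamond$

Since $u\le w$, Lemma 2.2 and Theorem 1.5 give $x_1,\dots,x_p\in A$ with $\sum_ix_i\le w$. By Claim 2, there are $0,1$ vectors $s_1',\dots,s_p'$ such that

- $s_i'=s_i$ outside $Z$,
- $s_i'\ge x_i$ on $Z$, and
- $\sum_is_i'=\sum_is_i$.

If $y\in B$ contains $\pi(s_i)$, then $\zeta\circ y\in B$ contains $\pi(s_i')$. So replacing each $s_i$ by $s_i'$ gives a plan.

Suppose $\pi(s_i')$ contains a gap $\gamma$ of $A$. Then $\gamma$ takes only the value 0, and its support lies in $L$ and hence in $Z$. As $x_i\le s_i'$ on $Z$, the point $x_i\in A$ contains $\gamma$, which is impossible. So each $\pi(s_i')$ meets $A$, as required. $\square$

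*Proof of Theorem 1.1.* Write $S=[A,B]$ with the switch as the last coordinate. By Lemma 3.5, $(A,B)$ is orthogonal.

**(i) $\Rightarrow$ (ii)** holds because the cuboids of restrictions are minors of $\mathrm{cuboid}(S)$.

**(ii) $\Rightarrow$ (iii)** holds because $R(M,r)$ is not polar. Indeed, $T(M)$ and $T(M^*)$ are nonempty, symmetric and disjoint.

**(iii) $\Rightarrow$ (i):** Suppose $(A_\sigma,B_\sigma)$ is blocked for some $\sigma$, and choose $\sigma$ maximal. This pair is orthogonal and minimally blocked. If it has $r-1$ copies, then Theorem 1.6 gives $[A_\sigma,B_\sigma]\cong R(M,r)$ for a connected $M$, contrary to (iii). So no restriction of the pair is blocked, and Proposition 6.1 applies. $\square$

## 7 Ideal minimally non-packing cuboids

*Proof of Theorem 1.2.* $(\Rightarrow)$ Write $S=[A,B]$ with the switch last. The pair $(A,B)$ is orthogonal by Lemma 3.5, and it is blocked because $S$ is not polar. All proper restrictions and proper projections of $S$ are polar. By Lemma 3.2, the pair is therefore minimally blocked and has no copies. Theorem 1.6 gives $S=R(M)$ for a connected $M$. The cuboids of the halves are proper minors, so they have the packing property.

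$(\Leftarrow)$ Let $S=R(M)$. By Theorem 1.6 and Lemmas 3.2 and 3.4, $S$ is cube-ideal and not polar, and its induced clutters have the packing property. We need two further observations.

- Every proper restriction of $S$ is polar. If the restriction fixes the last coordinate, this follows from the hypothesis on the halves. Otherwise it follows from the pair being minimally blocked.
- If one coordinate of $S$ is fixed, the remaining points agree on no other coordinate. This follows from the symmetry of the halves and Lemma 3.2 (iii).

Let $\mathcal C$ be obtained from $\mathrm{cuboid}(S)$ by deleting $I$ and contracting $J$, where $I\cup J\ne\emptyset$. To show that $\mathcal C$ packs, we may assume that $2\le\tau(\mathcal C)<\infty$. If $J$ intersects every pair $\{2i-1,2i\}$, then $\mathcal C$ is a minor of an induced clutter, and it packs. Otherwise $\tau(\mathcal C)=2$.

Consider the points of $S$ whose members avoid $I$, and let $\sigma$ be the largest pattern contained in all of them. Every point of $S$ containing $\sigma$ gives a member that avoids $I$. The elements corresponding to $\sigma$ lie in $J$, since $\tau(\mathcal C)\ge2$. If $\sigma=\emptyset$, then $I=\emptyset$, and we redefine $\sigma$ as the one-coordinate pattern corresponding to an element of $J$.

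In both cases $S_\sigma$ is a proper restriction whose points agree on no coordinate, so it contains antipodal points. These give two members that avoid $I$ and intersect only inside $J$. Hence $\mathcal C$ packs. $\square$

### 7.1 Series-parallel graphs and proof of Theorem 1.3

**Lemma 7.1.** *Let $S_1\subseteq\{0,1\}^{E_1}$ and $S_2\subseteq\{0,1\}^{E_2}$, where $E_1\cap E_2=\{e\}$. Let $S$ be the set of points of $\{0,1\}^{E_1\cup E_2}$ that project into both $S_1$ and $S_2$. If the cuboids of $S_1,S_2$ have the max-flow min-cut property, then so does $\mathrm{cuboid}(S)$.*

*Proof.* Let $P$ be the polytope of points that project into both $\mathrm{conv}(S_1)$ and $\mathrm{conv}(S_2)$. It is defined by bounds and clauses. The two projections of an integral $w\in kP$ are sums of $k$ points of $S_1$ and of $S_2$, respectively. In each sum exactly $w_e$ points have value 1 at $e$, so the points can be matched to form $k$ points of $S$ with sum $w$. In particular, every rational point of $P$ lies in $\mathrm{conv}(S)$. Thus $P=\mathrm{conv}(S)$, and Theorem 1.5 applies. $\square$

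*Proof of Theorem 1.3.* The oriented matroid of $G$ is connected, and its dual comes from a series-parallel graph. By Theorem 1.2, it suffices to show that the set of acyclic orientations of any 2-connected series-parallel graph has a cuboid with the max-flow min-cut property.

Such a graph has tree-width at most two. It is therefore a subgraph of a graph $H$ built from one edge by repeatedly adding a path of length one or two between the ends of an existing edge. Passing to a subgraph projects the set of acyclic orientations, so it is enough to treat $H$.

After a path is added, an orientation is acyclic exactly when it is acyclic on the old graph and on the new cycle of length two or three. By Lemma 7.1, only these two cycles need checking. Up to twisting, their sets of acyclic orientations are $A_m^c$ for $m=2,3$.

Let $P:=\{x\in[0,1]^m:1\le\mathbf 1^\top x\le m-1\}$, and let $w\in kP$ be integral. Deal out the units of $w$, coordinate by coordinate, cyclically to $k$ vectors. We obtain $0,1$ vectors whose coordinate sums differ by at most one, so they all belong to $A_m^c$. Hence $P=\mathrm{conv}(A_m^c)$ has the integer decomposition property, and Theorem 1.5 finishes the proof. $\square$

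### 7.2 Reflective products and proof of Theorem 1.4

Every pair $(A,A^c)$ is orthogonal, because no point contains a gap of both sets.

**Lemma 7.2.** *If $A$ and $A^c$ are cube-ideal and $(A,A^c)$ is minimally blocked, then $[A,A^c]$ is isomorphic to $R_5$ or to some $R_{k,1}$.*

*Proof.* If there were a copy, then $A$ and $A^c$ would be opposite facets of the hypercube, and the pair would not be blocked. So by Theorem 1.6, $(A,A^c)=(T(M),T(M^*))$ for a connected $M$, say of rank $r$ on $n$ elements. No point contains both a circuit and a cocircuit, so the support of every circuit intersects the support of every cocircuit. Thus no hyperplane contains a circuit, and $M$ is uniform.

Suppose that $r\ge3$ and $n-r\ge2$. Contract $r-3$ elements to obtain a uniform oriented matroid $N$ of rank three on $m\ge5$ elements. Then $T(N^*)$ is a projection of $A^c$, so it is cube-ideal. Represent $N$ by a simple arrangement of $m$ pseudolines in the projective plane [8, Chapter 6], and let $p_k$ be the number of cells with $k$ sides. Euler's formula gives $\sum_k(4-k)p_k=4$, and Levi's theorem [16] gives $p_3\ge m\ge5$. So some cell has $k\ge5$ sides. Let $z$ be a tope corresponding to it.

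The cocircuits contained in $z$ correspond to the vertices of the cell. Hence the minimal covers of $\mathrm{ind}(T(N^*),z)$ are the complements of the pairs of consecutive sides. Its members are then the singletons that are not sides and the pairs of non-consecutive sides. These pairs form the complement of a $k$-cycle, which is not bipartite. So the clutter is not ideal, contrary to Theorem 2.1.

By duality, we cannot have $r\ge2$ and $n-r\ge3$ either. Therefore $r=1$, or $r=n-1$, or $(r,n)=(2,4)$. In the first two cases one half is isomorphic to $A_n$, which gives $R_{n-1,1}$. In the last case $A\cong C_8$, which gives $R_5$. $\square$

*Proof of Theorem 1.4.* **(i)** The sets $R_{k,1}$ and $R_5$ are not polar, so the condition is necessary. Suppose $\mathrm{cuboid}([A,A^c])$ lacks the max-flow min-cut property. By Proposition 6.1, some restriction of $(A,A^c)$ is minimally blocked. Its two sets are complementary and cube-ideal, so Lemma 7.2 applies.

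**(ii)** Let $S$ be the reflective product. If neither factor is symmetric, choose $x\in S_1$ and $y\in S_2$ with $\bar x\notin S_1$ and $\bar y\notin S_2$. Then $(x,y)$ and $(\bar x,\bar y)$ are antipodal points of $S$, which is impossible. So we may assume that $S_1$ is symmetric.

Restrict the second factor to an edge of its hypercube with exactly one end in $S_2$. The resulting set is isomorphic to $[S_1,S_1^c]$, which is not polar. As all proper restrictions of $S$ are polar, $S\cong[S_1,S_1^c]$ and $(S_1,S_1^c)$ is minimally blocked. Both halves are cube-ideal, so Lemma 7.2 applies. $\square$

## Special operations and sets

| Symbol | Meaning |
|---|---|
| $A^c$ | the complement of $A$ in its hypercube |
| $A_\sigma$ | the restriction of $A$ given by the pattern $\sigma$ |
| $A^e$ | the projection of $A$ that drops coordinate $e$ |
| $\bar\sigma$ | $\sigma$ with 0 and 1 exchanged |
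| $\mu\circ\sigma$ | $\sigma$ overwritten by $\mu$ |
| $[A,B]$ | $(A\times\{0\})\cup(B\times\{1\})$ |
| $T(M)$ | the covectors of $M$ of full support |
| $R(M)$ | $[T(M),T(M^*)]$ |
| $R(M,r)$ | $R(M)$ with its last coordinate written $r$ times |
| $R_{k,1}$ | $[A_{k+1},A_{k+1}^c]$ |
| $R_5$ | $[C_8,C_8^c]$ |
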